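# Adaptive hypercube estimators: Domination of least squares, design imbalance, and a fourth-power law

Claude

*Autonomous unpublished manuscript*

**Keywords:** Linear model; Estimated risk; Condition number; Minimaxity; Multiple shrinkage; Ridge regression

## Abstract

An adaptive hypercube estimator penalizes $s$ orthogonal blocks of regression coefficients, with weights that minimize Mallows' estimated risk. This paper finds when that estimator dominates least squares in a Gaussian linear model of full rank. Let $\kappa$ be the condition number of the design, $m$ the smallest dimension of a penalized block, and $\nu$ the residual degrees of freedom. Suppose that $m\ge Cs\kappa^4\log(2\kappa)$ and $\nu\ge C\kappa^4$, where $C$ is an absolute constant. Then the estimator has smaller risk than least squares at every mean vector. It also secures all but a uniformly controlled fraction of the risk reduction of the best fixed weights. For one penalty, as in ridge regression, the logarithm can be dropped. In the worst case over designs, the fourth power cannot be lowered for either $m$ or $\nu$, and the linear growth in $s$ cannot be avoided once $\kappa\ge6$.

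## 1. Introduction

The setting is the Gaussian linear model

$$y=X\beta+e,\qquad e\sim N(0,\sigma^2I_n),\tag{1.1}$$

with an $n\times p$ design matrix $X$ of rank $p$. An estimator $\hat\eta$ of $\eta=X\beta$ is judged by its risk $R(\hat\eta)=p^{-1}\mathrm E|\hat\eta-\eta|^2$. The least squares estimator $\hat\eta_{LS}$ has risk $\sigma^2$ and is minimax.

Let $P_0,P_1,\dots,P_s$ be mutually orthogonal projections with sum $I_p$. The block $P_0$, which may vanish, is left unpenalized. For $d\in[0,1]^s$ put $V=P_0+\sum_{k=1}^sd_kP_k$. The *hypercube estimator* of Beran (2014) is

$$\hat\eta_H(d)=M(d)y,\qquad M(d)=XV(VX'XV+I_p-V^2)^{-1}VX'.\tag{1.2}$$

It is the penalized least squares fit with penalty $\sum_k(d_k^{-2}-1)|P_k\beta|^2$, where $d_k=0$ deletes block $k$. The *adaptive hypercube estimator* is $\hat\eta_H(\hat d)$, where $\hat d$ is any measurable global minimizer over $[0,1]^s$ of the estimated risk of Mallows (1973),

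$$\hat R(d)=p^{-1}\big[|\hat\eta_{LS}-\hat\eta_H(d)|^2+\{2\operatorname{tr}M(d)-p\}\hat\sigma^2\big].\tag{1.3}$$

Here $\hat\sigma^2=|y-\hat\eta_{LS}|^2/\nu$ with $\nu=n-p\ge1$. The convention $\nu=\infty$ covers known variance, with $\hat\sigma^2=\sigma^2$.

In a balanced design, $\hat\eta_H(\hat d)$ applies positive-part James–Stein shrinkage to each penalized block. With known variance, it then dominates least squares if these blocks have dimension at least four (Stein, 1966; Baranchik, 1970). Beran (2014) proposed $\hat\eta_H(\hat d)$ as the extension of Stein's multiple shrinkage to unbalanced designs and supported the proposal by asymptotic theory. Does Stein's exact conclusion extend as well? For ridge regression the question is older. Hoerl and Kennard (1970) showed that at each $\beta$ some fixed weight beats least squares, but that weight depends on $\beta$.

Let $m\ge1$ be the smallest rank among $P_1,\dots,P_s$. Let $\kappa$ be the condition number of $(X'X)^{-1}$ compressed to the range of $I_p-P_0$. It is at most the condition number of $X'X$. Put

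$$L=1\ \text{ if } s=1,\qquad L=s\log(2\kappa)\ \text{ if } s\ge2.\tag{1.4}$$

The main findings are these.

- *Domination at every mean.* If $m/L$ and $\nu$ both exceed an absolute constant times $\kappa^4$, then $R(\hat\eta_H(\hat d))<\sigma^2$ for all $\beta$ and $\sigma$. The estimator loses at most a fraction of order $\kappa^2(\sqrt{L/m}+1/\sqrt\nu)$ of the oracle's risk reduction, however small that reduction is (Theorem 1).

- *The fourth power is sharp.* If $\min(m,\nu)$ is large but is a sufficiently small multiple of $\kappa^4$, there is a design in which adaptive ridge regression is worse than least squares at some $\beta$ (Theorem 2).

- *The number of blocks matters.* For every $m$, domination fails in a design with $\kappa=6$ and $m+1$ blocks of dimension $m$ (Theorem 3). Nothing of this kind occurs in balanced designs.

- *Mild imbalance.* For one penalty, known variance and $\kappa<3/2$, the explicit condition $m\ge4/[(2-\kappa)(3-2\kappa)]$ suffices (Theorem 4).

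Two lines of earlier work come closest. The first constructs special estimators that are minimax in unbalanced problems. See Bock (1975), Berger (1976), Strawderman (1978), Casella (1980), Li (1985) and Tan (2015). Those estimators do not minimize (1.3) over penalty weights.

The second studies minimizers of estimated risk. Li (1986), Beran (2007, 2014), Xie et al. (2012) and Brown et al. (2018) prove asymptotic optimality. Kneip (1994) and Bellec and Zhang (2021) give finite-sample oracle inequalities with additive remainders, and Bellec and Yang (2020) reduce the remainder to a constant for an aggregate of ridge fits. Such bounds cannot establish domination, because the oracle's advantage over least squares tends to zero as the signal grows.

The quantity to control is the excess optimism studied by Tibshirani and Rosset (2019); see also Cauchois et al. (2021). Stein's (1981) identity does not evaluate it directly, since $\hat d$ can jump between local minima. The proof below bounds the optimism by a fraction of the estimated risk reduction. Where the reduction is small, the criterion is shown to be convex near all of its minimizers, and Stein's identity applies. Where it is large, a maximal inequality suffices. The two ranges meet when $m$ is of order $L\kappa^4$.

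Throughout, $C$ denotes an absolute constant that may change from line to line. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the spectral and Frobenius norms, and $\|\cdot\|_k$ denotes the $L^k$ norm of a random variable.

## 2. The estimated risk reduction

### 2.1. Canonical form

Let $N=X'X$, and let the columns of $Q$ be an orthonormal basis for the range of $I_p-P_0$. Put $\Sigma=Q'N^{-1}Q$ and $U=XN^{-1}Q\Sigma^{-1/2}$, so that $U'U=I$. Then

$$z=U'y/\sigma=\xi+\epsilon,\qquad \epsilon\sim N(0,I),$$

and $q=\hat\sigma^2/\sigma^2$ is independent of $z$. Write $P_k$ again for $Q'P_kQ$, and set

$$K(w)=\Sigma^{1/2}\Big(\sum_{k=1}^sw_kP_k\Big)\Sigma^{1/2},\qquad B(w)=I-(I+K(w))^{-1}.\tag{2.1}$$

For $w_k=d_k^{-2}-1$, the penalized least squares formula gives $\hat\eta_H(d)=\hat\eta_{LS}-\sigma UB(w)z$. Rescaling $\Sigma$ does not change the family $\{B(w)\}$, so assume that $I\preceq\Sigma\preceq\kappa I$.

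Let $a_k=w_k/(1+w_k)$, $A=\sum_ka_kP_k$ and $D=\Sigma-I$. Then

$$B=\Sigma^{1/2}F\Sigma^{1/2},\qquad F=A^{1/2}(I+A^{1/2}DA^{1/2})^{-1}A^{1/2},\qquad (I+AD)F=A.\tag{2.2}$$

This formula extends $B$ continuously to $w\in[0,\infty]^s$, with $0\preceq B\preceq I$ and $0\preceq F\preceq I$.

When every $w_k>0$, put $T=\sum_kw_k^{-1}P_k$, so that $F=(\Sigma+T)^{-1}$. Then $\operatorname{tr}(I-B)=\operatorname{tr}[T(\Sigma+T)^{-1}]\le\operatorname{tr}[T(I+T)^{-1}]=\operatorname{tr}(I-A)$. By continuity, for all $w$,

$$\operatorname{tr}B\ge m\max_ka_k.\tag{2.3}$$

Define

$$g_q(w,z)=2q\operatorname{tr}B(w)-|B(w)z|^2,\qquad G_q(z)=\max_wg_q(w,z).$$

Then $\hat R(d)=\hat\sigma^2-\sigma^2g_q(w,z)/p$. Thus $\hat d$ corresponds to a maximizer $\hat w$ of $g_q$. Small weights show that $G_q(z)>0$ for all $z$ and all $q>0$. With $\hat B=B(\hat w)$,

$$p\,[1-R(\hat\eta_H(\hat d))/\sigma^2]=\mathrm E[2\epsilon'\hat Bz-|\hat Bz|^2]=\mathrm E[G_q+2(1-q)\operatorname{tr}\hat B-2\Omega],\tag{2.4}$$

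where $\Omega=\operatorname{tr}\hat B-\epsilon'\hat Bz$ measures the optimism.

Call $w$ *eligible* at $(z,q)$ if $g_q(w,z)\ge0$. Every maximizer is eligible, because $g_q(0,z)=0$. An eligible point stays eligible when $q$ increases.

### 2.2. A bound on the amount of shrinkage

**Lemma 1.** *Let $w$ be eligible at $(z,q)$ and write $G=G_q(z)$. Then*

$$|Bz|^2\le2q\operatorname{tr}B\le24\kappa^2G.\tag{2.5}$$

*If $w$ is finite, then also $q\operatorname{tr}B\le2(1+\|K\|)^2G$.*

**Proof.** The first inequality in (2.5) is eligibility. For the second, let $\ell=16\kappa^2$, and suppose first that every $w_k>0$. Let $K^*$ and $B^*$ correspond to $T^*=\ell(\kappa^{-1/2}T+I)$.

Since $\Sigma+T^*\preceq(1+\ell)(\Sigma+T)$, we have $\operatorname{tr}B^*\ge\operatorname{tr}B/(1+\ell)$. Since $z=(I+\Sigma^{-1/2}T\Sigma^{-1/2})Bz$,

$$|B^*z|\le|K^*z|\le\big(\|K^*\|+\|\Sigma^{1/2}(T^*)^{-1}T\Sigma^{-1/2}\|\big)|Bz|\le(2\kappa/\ell)|Bz|.$$

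Both bounds extend by continuity to all $w$. With eligibility they give

$$G\ge2q\operatorname{tr}B\,\Big[\frac1{1+\ell}-\frac{4\kappa^2}{\ell^2}\Big]\ge\frac{2q\operatorname{tr}B}{24\kappa^2}.$$

For the last assertion take $\ell=2(1+\|K\|)^2$ and $B^*=B(w/\ell)=(I+K)(\ell I+K)^{-1}B$. Then $\operatorname{tr}B^*\ge\operatorname{tr}B/\ell$ and $|B^*z|\le(1+\|K\|)|Bz|/\ell$. Hence $G\ge q\operatorname{tr}B/\ell$. □

### 2.3. Convexity when the estimated reduction is small

Put $\gamma_q=10^{-3}qm/\kappa^2$. For $h\in\mathbb R^s$, define $K(h)$ by (2.1).

**Lemma 2.** *Suppose that $G=G_q(z)<\gamma_q$, and put $\omega=\kappa^{3/2}G/(qm)$, so that $\omega<10^{-3}$. Every eligible $w$ is finite and satisfies*

$$\|K\|\le1,\qquad|Bz|\le4\sqrt G,\qquad|Kz|\le8\sqrt G.\tag{2.6}$$

*Moreover, for every $h\in\mathbb R^s$,*

$$\|K(h)\|\le\kappa|h|_\infty\le2\omega G^{-1/2}|K(h)z|.\tag{2.7}$$

**Proof.** By (2.3) and (2.5), $\max_ka_k<1/2$, so $|w|_\infty<1$. Therefore $t=\|K\|\le\kappa|w|_\infty\le\kappa$, and (2.3) gives $\operatorname{tr}B\ge mt/(2\kappa)$.

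The last assertion of Lemma 1 now yields $t/(1+t)^2<0.004/\kappa$. On $[1,\kappa]$ the left side is at least $1/(4\kappa)$, so $t<1$. The same assertion then gives $q\operatorname{tr}B\le8G$. The rest of (2.6) follows from eligibility and $K=(I+K)B$.

Next let $b_k=P_k\Sigma^{1/2}z$. Give block $k$ the weight $\tau=2G/(qm)\le1$ and all other blocks weight zero. By (2.3),

$$G\ge qm\tau-\kappa\tau^2|b_k|^2=2G-\kappa\tau^2|b_k|^2.$$

Thus $|b_k|\ge qm/(2\sqrt{\kappa G})$ for every $k$. Since $|K(h)z|\ge|h|_\infty\min_k|b_k|$, this proves (2.7). □

**Lemma 3.** *Let $0<q\le\bar q$, $G=G_{\bar q}$ and $\omega=\kappa^{3/2}G/(\bar qm)$. On the open set $\{z:G(z)<\gamma_{\bar q}\}$, the maximizer $\hat w(z)$ of $g_q$ is unique and locally Lipschitz. Almost everywhere on this set, the Jacobian of $z\mapsto\hat Bz$ is $\hat B+E$, where $\operatorname{rank}E\le s$ and $\|E\|\le100\,\omega$.*

**Proof.** Fix $z$ in the set, and consider the convex set

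$$\mathcal W=\{w\in[0,\infty)^s:|K(w)z|\le10\sqrt{G(z)}\}.$$

By (2.6) and continuity of $G$, it contains every maximizer of $g_q(\cdot,z^*)$ for all $z^*$ near $z$.

Let dots denote derivatives in a direction $h$, and put $J=K(h)$ and $S=I-B$. Then

$$\dot B=SJS,\qquad\ddot B=-2SJSJS\preceq0.$$

On $\mathcal W$, (2.7) gives $\|B\|\le20\omega\le0.02$ and $\|J\|\,|Bz|\le20\omega|Jz|$. Hence $|JSz|$ lies between $0.98|Jz|$ and $1.02|Jz|$, and $|\dot Bz|$ lies between $0.96|Jz|$ and $1.02|Jz|$. Therefore $f_z=-g_q(\cdot,z)$ satisfies

$$\ddot f_z\ge2|\dot Bz|^2-4\|J\|\,|Bz|\,|JSz|\ge|Jz|^2\qquad\text{on }\mathcal W.$$

Let $w$ and $w^*$ be maximizers at $z$ and at a nearby $z^*=z+v$, and take $h=w^*-w$. Optimality gives $\dot f_z(w)\ge0\ge\dot f_{z^*}(w^*)$. Consequently

$$|Jz|^2\le\dot f_z(w^*)-\dot f_{z^*}(w^*)=-2(Bv)'\dot Bz-2(Bz^*)'\dot Bv\le81\,\omega\,|Jz|\,|v|.$$

Here the matrices are evaluated at $w^*$. The last step uses (2.7) and the bound $|Bz^*|\le10\sqrt{G(z)}$, which follows from (2.6).

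Thus $|Jz|\le81\omega|v|$. By (2.7), $\hat w$ is unique and has a locally bounded pointwise Lipschitz constant, so it is locally Lipschitz. Integrating $\dot Bz$ from $w$ to $w^*$ gives $|(B(w^*)-B(w))z|\le100\omega|v|$. At a point where $\hat w$ is differentiable, $E$ is the derivative of $z^*\mapsto B(\hat w(z^*))z$. This map factors through $\mathbb R^s$, so both claims about $E$ follow. □

## 3. Domination of least squares

Define the actual, oracle and estimated risk reductions by

$$\Delta=\sigma^2-R(\hat\eta_H(\hat d)),\qquad\Delta_{or}=\sigma^2-\min_dR(\hat\eta_H(d)),\qquad\hat\Delta=\hat\sigma^2-\hat R(\hat d).$$

**Theorem 1.** *There is an absolute constant $C_1$ with the following property. Suppose that model (1.1) holds and that*

$$\delta=C_1\kappa^2\Big(\sqrt{L/m}+1/\sqrt\nu\Big)<1.\tag{3.1}$$

*Then, for every $\beta$ and every $\sigma>0$,*

$$\Delta\ge(1-\delta)\Delta_{or}>0\qquad\text{and}\qquad|\Delta-\mathrm E\hat\Delta|\le\delta\,\mathrm E\hat\Delta.\tag{3.2}$$

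*In particular, the adaptive hypercube estimator is minimax and has strictly smaller risk than least squares everywhere.*

### 3.1. A maximal inequality

For a matrix $H$ put $\|H\|_\xi^2=|H\xi|^2+\|H\|_F^2$. For symmetric $H$ put

$$\Psi(H)=|\epsilon'H\xi|+|\epsilon'H\epsilon-\operatorname{tr}H|.$$

Standard bounds for Gaussian linear and quadratic forms (Boucheron et al., 2013, Chapter 2) give

$$\|\Psi(H)\|_k\le C(\sqrt k\,\|H\|_\xi+k\|H\|),\qquad k\ge2.\tag{3.3}$$

**Lemma 4.** *For $0<\theta\le1$, the nonnegative variable $\Xi_\theta=\sup_w[\Psi(B(w))-\theta\|B(w)\|_\xi^2]$ satisfies $\|\Xi_\theta\|_2\le CL/\theta$.*

**Proof.** For $r\ge\sqrt L$, give the set $\mathcal B_r=\{B(w):\|B(w)\|_\xi\le r\}$ the metric

$$\varrho(B,B^*)=r^{-1}\max\big(\|B-B^*\|_\xi,\ \sqrt L\,\|B-B^*\|\big).$$

It lies within distance one of $0$. We first show that, for $0<t\le1$, a $t$-separated subset of $\mathcal B_r$ has log-cardinality at most $CL\log(2/t)$.

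If $s=1$, the matrices $B(w)$ commute and their eigenvalues increase with $w$. As in Bellec and Yang (2020), it follows that

$$\|B-B^*\|_\xi^2\le\big|\,\|B\|_\xi^2-\|B^*\|_\xi^2\,\big|.$$

Since $L=1$ and $\|H\|\le\|H\|_\xi$, the cardinality is at most $1+t^{-2}$.

If $s\ge2$, (2.2) gives

$$A\Sigma^{1/2}=(I+AD)\Sigma^{-1/2}B,\tag{3.4}$$

$$B-B^*=\Sigma^{1/2}(I-FD)(A-A^*)(\Sigma^{1/2}-D\Sigma^{-1/2}B^*).\tag{3.5}$$

Both $I+AD$ and $I-FD$ have norm at most $\kappa$, and $\|D\Sigma^{-1/2}\|\le\sqrt\kappa$. On $\mathbb R^s$ use the norm

$$|h|_*=(\kappa r)^{-1}\Big\|\sum_kh_kP_k\Sigma^{1/2}\Big\|_\xi+|h|_\infty.$$

By (3.4), the parameters $a$ of $\mathcal B_r$ satisfy $|a|_*\le2$. By (3.5), $\varrho(B,B^*)\le2\kappa^{5/2}|a-a^*|_*$. Comparison of volumes bounds the cardinality by $(1+8\kappa^{5/2}/t)^s$, as required.

Now chain along $2^{-j}$-nets, starting from $0$. The number of links at level $j$ has logarithm at most $CL(j+1)$. Apply (3.3) with $k$ equal to six plus that logarithm. The maximum of $\Psi$ over these links then has $L^6$ norm at most $C2^{-j}(j+1)r\sqrt L$. Since $\Psi$ is a continuous seminorm, summation gives

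$$\Big\|\sup_{\mathcal B_r}\Psi\Big\|_6\le Cr\sqrt L.$$

Finally let $r_j=2^j\sqrt L/\theta$, and let $Y_j$ be the supremum of $\Psi$ over $\mathcal B_{r_j}$. Then

$$\Xi_\theta\le Y_0+\sum_{j\ge1}(Y_j-\theta r_j^2/4)_+\le Y_0+16\sum_{j\ge1}\frac{Y_j^3}{\theta^2r_j^4}.$$

The $j$th term has $L^2$ norm at most $C2^{-j}L/\theta$. □

### 3.2. The optimism is a fraction of the estimated reduction

**Lemma 5.** *Suppose that $m\ge16L\kappa^4$. Fix $q>0$ and put $\bar q=\max(q,1)$. Then, for every $\xi$,*

$$|\mathrm E\,\Omega|\le C\kappa^2\sqrt{L/m}\ \mathrm E\,G_{\bar q}.$$

**Proof.** Write $G=G_{\bar q}$, $\Gamma=\mathrm EG$ and $\gamma=\gamma_{\bar q}$, and let $\theta\le1/4$. Since $B^2\preceq B$,

$$\|B\|_\xi^2\le2|Bz|^2+2\epsilon'B\epsilon+\operatorname{tr}B\le2|Bz|^2+3\operatorname{tr}B+2\theta\|B\|_\xi^2+2\Xi_\theta.$$

Hence $\|B\|_\xi^2\le4|Bz|^2+6\operatorname{tr}B+4\Xi_\theta$. The maximizer $\hat w$ is eligible at $(z,\bar q)$, so Lemma 1 gives

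$$|\Omega|\le\Psi(\hat B)\le C\theta\kappa^2G+2\Xi_\theta.\tag{3.6}$$

*Case 1: $\Gamma\ge\gamma/32$.* Take $\theta=\sqrt{L/m}$. By (3.6) and Lemma 4,

$$\mathrm E|\Omega|\le C\kappa^2\sqrt{L/m}\,\Gamma+C\sqrt{Lm}.$$

In this case $m\le C\kappa^2\Gamma$, so the first term absorbs the second.

*Case 2: $\Gamma<\gamma/32$.* The function $G$ is locally Lipschitz. Almost everywhere, $\nabla G=-2B^2z$ with $B$ evaluated at a maximizer of $g_{\bar q}$. With $\omega$ as in Lemma 3, Lemmas 1 and 2 give

$$|\nabla G|\le10\kappa\sqrt G\ \text{ a.e.},\qquad|\nabla G|\le C\omega\sqrt G\ \text{ a.e. on }\{G<\gamma\}.\tag{3.7}$$

Let $\chi=\psi(G/\gamma)$, where $\psi$ equals $1$ on $[0,1/4]$, vanishes on $[1/2,\infty)$, and is linear in between. By Lemmas 2 and 3 and (3.7), the field $\chi\hat Bz$ is bounded and Lipschitz on the whole space. Stein's identity, $\mathrm E[\epsilon'f(z)]=\mathrm E\operatorname{div}f(z)$, therefore gives

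$$\mathrm E[\chi\Omega]=-\mathrm E[\chi\operatorname{tr}E+(\nabla\chi)'\hat Bz].$$

Here $|\operatorname{tr}E|\le100s\omega$, and $|\nabla\chi|\,|\hat Bz|\le C\omega$ by (2.6) and (3.7). Thus

$$|\mathrm E[\chi\Omega]|\le Cs\kappa^{3/2}\Gamma/m.\tag{3.8}$$

It remains to treat $(1-\chi)\Omega$. Let $\mu$ be a median of $G$, so that $0<\mu\le2\Gamma\le\gamma/16$. We use Gaussian concentration: a $\Lambda$-Lipschitz function of $z$ exceeds its median by $x$, or falls short of it by $x$, each with probability at most $e^{-x^2/(2\Lambda^2)}$ (Boucheron et al., 2013, Chapter 10).

By (3.7), $\sqrt G$ is $5\kappa$-Lipschitz, so $\|G\|_2\le C(\mu+\kappa^2)$. Then (3.6) with $\theta=1/4$ gives

$$\|\Omega\|_2\le C(\kappa^2\gamma+\kappa^4+L)\le C\bar qm.$$

By (3.7) again, $\min(G,\gamma)^{-1/2}$ is $\Lambda$-Lipschitz with $\Lambda=C\kappa^{3/2}/(\bar qm)$. It has median $\mu^{-1/2}$, and it is at most half of this value when $G>\gamma/4$. Hence

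$$\mathrm P(G>\gamma/4)\le\exp\{-1/(8\Lambda^2\mu)\}\le C\Lambda^4\mu^2.$$

The Cauchy–Schwarz inequality yields

$$|\mathrm E[(1-\chi)\Omega]|\le C\bar qm\Lambda^2\mu\le C\kappa^3\Gamma/m.\tag{3.9}$$

The bounds (3.8) and (3.9) are each at most $C(L\kappa^4/m)\Gamma$. This proves the lemma, since $L\kappa^4/m\le1$. □

### 3.3. Proof of Theorem 1

Put $\alpha=24\kappa^2$. The function $q\mapsto G_q(z)$ is convex and nondecreasing. Where it is differentiable, its derivative is $2\operatorname{tr}\hat B$, which is at most $\alpha G_q/q$ by Lemma 1. Thus $q^{-\alpha}G_q$ is nonincreasing. With $\bar q=\max(q,1)$, this fact and (2.5) imply

$$G_{\bar q}\le\bar q^\alpha G_1,\qquad|G_q-G_1|\le\alpha|q-1|\bar q^\alpha G_1,\qquad2|1-q|\operatorname{tr}\hat B\le\alpha|q-1|\bar q^\alpha G_1.\tag{3.10}$$

For large $C_1$, condition (3.1) ensures that $m\ge16L\kappa^4$ and $\nu\ge16\alpha^2$. Since $\nu q$ is $\chi^2_\nu$,

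$$\mathrm E(q-1)^2=2/\nu,\qquad\mathrm E\bar q^{2\alpha}\le1+\mathrm Ee^{2\alpha(q-1)}\le1+e^{8\alpha^2/\nu}\le3.$$

These bounds are trivial when $\nu=\infty$.

Apply Lemma 5 conditionally on $q$, which is independent of $z$, and insert (3.10) into (2.4). Put $\Gamma_1=\sigma^2\mathrm EG_1/p$. For $C_1$ large enough, the result is

$$|\Delta-\Gamma_1|\le\delta\Gamma_1/4,\qquad|\mathrm E\hat\Delta-\Gamma_1|\le\delta\Gamma_1/4.$$

These inequalities give the second part of (3.2). For the first part, note that

$$\Gamma_1\ge\sigma^2p^{-1}\max_w\mathrm Eg_1(w,z)=\Delta_{or}.$$

Finally $\Delta_{or}>0$, because for small weights the trace term in $\mathrm Eg_1$ is of first order and the other term is of second order. □

## 4. Failure of domination

### 4.1. The fourth power is needed for ridge regression

Take $s=1$ and $P_1=I_p$. Then $m=p$, and (1.2) is ordinary ridge regression. Put $h=(1/p+1/\nu)^{1/2}$.

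**Theorem 2.** *There is an absolute constant $C_2$ with the following property. Suppose that*

$$C_2\le\min(p,\nu)\le\kappa^4/C_2.$$

*Let $X'X=\operatorname{diag}(1,\kappa,\dots,\kappa)$ and $\beta=(\sigma\sqrt{p(1+h)},0,\dots,0)'$. Then*

$$R(\hat\eta_H(\hat d))\ge(1+h/3)\sigma^2.$$

**Proof.** It suffices to show that $\liminf\,(R/\sigma^2-1)/h>1/3$ along every sequence with $h\to0$ and $\kappa^2h\to\infty$. By passing to subsequences, assume that $1/(ph^2)\to\lambda\in[0,1]$.

In canonical form $\Sigma=\operatorname{diag}(\kappa,1,\dots,1)$, and

$$B=\operatorname{diag}(b,a,\dots,a),\qquad b=\frac{\kappa a}{1-a+\kappa a},\qquad0\le a\le b\le1.$$

The function $\phi(a)=2a-a^2-b^2$ satisfies

$$\phi(a)\le512\kappa^{-2}-\tfrac18\min(b,1-a)^2.\tag{4.1}$$

To check this, consider three ranges.

- If $a\le1/\kappa$, then $a\le2b/\kappa$. So $\phi\le4b/\kappa-b^2\le8\kappa^{-2}-b^2/2$.
- If $1/\kappa\le a\le1/16$, then $b\ge1/2$. So $\phi\le-1/8$.
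- If $a\ge1/16$, then $1-b\le16(1-a)/\kappa$. So $\phi=1-b^2-(1-a)^2\le512\kappa^{-2}-(1-a)^2/2$.

Define

$$Z_1=\frac{z_1^2-p(1+h)}{ph},\qquad Z_2=\frac{\sum_{i\ge2}z_i^2-p}{ph},\qquad Z_3=\frac{q-1}h.$$

These variables are independent and bounded in $L^2$. They converge in law to centered normal variables with variances $4\lambda$, $2\lambda$ and $2(1-\lambda)$. Substitution gives

$$\frac{g_q}{ph}=\frac{\phi(a)}h-b^2(1+Z_1)-a^2Z_2+2aZ_3+\frac{2q(b-a)}{ph}.\tag{4.2}$$

This expression equals $0$ at $a=0$. At $a=1$ it equals $-Y$, where $Y=1+Z_1+Z_2-2Z_3$. The limit law of $Y$ is normal with mean one and variance at least six.

Since the maximum of (4.2) is nonnegative, (4.1) forces $\min(\hat b,1-\hat a)\to0$ in probability. So $(\hat a,\hat b)=(\iota,\iota)+o_P(1)$ for some random $\iota\in\{0,1\}$. Then (4.1) and (4.2) give

$$\max(0,-Y)\le-\iota Y+o_P(1).$$

The limit law of $Y$ is continuous, so $\iota=1\{Y<0\}$ with probability tending to one.

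Next use $2\epsilon_1z_1=phZ_1+\epsilon_1^2$ and (4.1) to obtain

$$\frac{2\epsilon'\hat Bz-|\hat Bz|^2}{ph}\le\frac{512}{\kappa^2h}+\hat b\Big(Z_1+\frac{\epsilon_1^2}{ph}\Big)-\hat b^2(1+Z_1)+(2\hat a-\hat a^2)Z_2.$$

The right side is bounded in $L^2$ and equals $(Z_2-1)1\{Y<0\}+o_P(1)$. In the limit, $\mathrm E[Z_21\{Y<0\}]\le0$, because $Z_2$ is centered and $Y$ increases with $Z_2$. Also $\mathrm P(Y<0)\ge\Phi(-1/\sqrt6)>0.34$ in the limit, where $\Phi$ is the standard normal distribution function. The conclusion follows from (2.4). □

In this design the adaptive fit behaves like a preliminary test between least squares and zero. Such estimators are known to have poor risk near the threshold of the test (Sclove et al., 1972).

### 4.2. Block dimension must grow with the number of blocks

**Theorem 3.** *For every $m\ge1$ and $1\le\nu\le\infty$, there are a design with $\kappa=6$, a decomposition into $s=m+1$ blocks of dimension $m$, and a vector $\beta$ such that $R(\hat\eta_H(\hat d))>\sigma^2$.*

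**Proof.** Write vectors as $b=(b_1,\dots,b_m,x)$, with each block in $\mathbb R^m$. Let $\Sigma=(X'X)^{-1}$ have unit diagonal and entry $-\rho=-5/7$ between $x_k$ and the first coordinate $b_{k1}$ of $b_k$, for each $k$. All other entries vanish. Then $\kappa=(1+\rho)/(1-\rho)=6$. We do not rescale this $\Sigma$.

Choose $\xi_0$ so that $\Sigma^{1/2}\xi_0$ has $x=(1,\dots,1)'$ and $b_k=(\Lambda,0,\dots,0)'$. The number $\Lambda>0$ will be large but fixed. Let $\xi=t\xi_0$ with $t\to\infty$.

*The limiting criterion.* Consider maximizing the strictly concave quadratic $2\operatorname{tr}K(v)-|K(v)\zeta|^2$ over $v$, for $\zeta$ near $\xi_0$. Put $b=\Sigma^{1/2}\zeta$, $c_k=b_{k1}/|b_k|$ and $\mu_k=v_k|b_k|$. The quadratic equals

$$2mv_s+2m\sum_{k\le m}\frac{\mu_k}{|b_k|}-v_s^2|x|^2-\sum_{k\le m}\mu_k^2+2\rho v_s\sum_{k\le m}\mu_kc_kx_k.$$

Its maximizer has positive coordinates and is given by

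$$v_s=\frac{m+\rho m\sum_kc_kx_k/|b_k|}{|x|^2-\rho^2\sum_kc_k^2x_k^2},\qquad\mu_k=\rho v_sc_kx_k+\frac m{|b_k|}.$$

At this maximizer put $f(\zeta)=K(v)\zeta$ and $u=\sum_kv_kP_kb$. Then $|f|^2=u'\Sigma u$ and $\operatorname{div}_\zeta f=\operatorname{div}_b(\Sigma u)$.

As $\Lambda\to\infty$, the quantities $1/|b_k|$ and the gradients of $1/|b_k|$ and $b_k/|b_k|$ tend to zero. So the value and first derivatives of $\Sigma u$ at the chosen point approach those of $(0,\dots,0,mx/|x|^2)$. Also $u'\Sigma u\to m/(1-\rho^2)$. Hence

$$2\operatorname{div}f(\xi_0)-|f(\xi_0)|^2\longrightarrow2(m-2)-\frac{49m}{24}<0.\tag{4.3}$$

Fix $\Lambda$ so that the left side is negative.

*The exact criterion.* Put $\zeta=z/t$, $\tau=q/t^2$ and $w=\tau v$. Then

$$g_q(w,z)=q\tau\big[2\operatorname{tr}K_\tau-|K_\tau\zeta|^2\big],\qquad K_\tau=K(v)(I+\tau K(v))^{-1}.$$

We check that maximizers have bounded $v$ as $(\zeta,\tau)\to(\xi_0,0)$. Eligibility gives $|B\zeta|^2\le2\tau\operatorname{tr}B\le2p\tau$. Since no block of $\Sigma^{1/2}\xi_0$ vanishes, (3.4) forces $w\to0$. Then $|K(w)\zeta|^2\le8\tau\operatorname{tr}K(w)$, which bounds $v$.

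The implicit function theorem now gives $\hat Bz=(q/t)f(\zeta,\tau)$, with $f$ smooth near $(\xi_0,0)$ and $f(\zeta,0)=f(\zeta)$.

Expand $f$ in $\zeta=\xi_0+\epsilon/t$ on the event $\{|\epsilon|\le t^{1/4},\ q\le t^{1/4}\}$. The leading term of $\epsilon'\hat Bz$ integrates to zero by symmetry. The complementary event contributes $o(t^{-2})$, because its probability decays faster than any power of $t$ and $|\hat Bz|^2\le2qp$. Therefore

$$t^2\,\mathrm E[2\epsilon'\hat Bz-|\hat Bz|^2]\longrightarrow2(\mathrm Eq)\operatorname{div}f(\xi_0)-(\mathrm Eq^2)|f(\xi_0)|^2.$$

Since $\mathrm Eq=1\le\mathrm Eq^2$, the limit is negative by (4.3). Now apply (2.4) with $t$ large. □

The mechanism has no counterpart in balanced designs. A block with a very large signal can cancel one coordinate of another block's residual by means of a tiny weight, and (1.3) charges almost nothing for doing so.

## 5. Arrays of means and Stein multiple shrinkage

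Suppose that the variance is known. Let $m^*(\kappa,s)$ be the least $m$ that guarantees domination in all designs with condition number at most $\kappa$ and at most $s$ penalized blocks, each of dimension at least $m$. Theorems 1–3 determine its order in $\kappa$ for one penalty, and its order in $s$ for each fixed $\kappa\ge6$.

**Corollary.** *There are absolute constants $c,C>0$ such that*

$$c\kappa^4\le m^*(\kappa,1)\le C\kappa^4\qquad(\kappa\ge1),$$

$$c(\kappa^4+s)\le m^*(\kappa,s)\le Cs\kappa^4\log\kappa\qquad(\kappa\ge6,\ s\ge2).$$

**Proof.** The upper bounds come from Theorem 1. Theorem 2 gives $m^*\ge c\kappa^4$ for large $\kappa$, and the bound $m^*\ge1$ covers the remaining values of $\kappa$. Theorem 3 gives $m^*\ge s$ when $\kappa\ge6$ and $s\ge2$. □

**Example.** In a complete layout, $X'X$ is the diagonal matrix of cell counts. So $\kappa$ is at most the ratio of the largest count to the smallest.

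For an $I\times J$ table, let $P_0$ be the grand mean and let $P_1,P_2,P_3$ be the other ANOVA projections. Theorem 1 applies once $\min(I,J)-1\ge C\kappa^4\log(2\kappa)$ and $n-IJ\ge C\kappa^4$. If only the interactions are penalized, the first condition relaxes to $(I-1)(J-1)\ge C\kappa^4$.

For integer $\kappa\ge3$, the design of Theorem 2 can be taken to be a one-way layout with one observation in the first cell and $\kappa$ in each other cell. It has $\nu\ge p$. In one-way layouts with $p$ cells, ridge shrinkage toward zero is therefore guaranteed to dominate for count ratios up to order $p^{1/4}$, provided that $\nu\ge p$, and this order cannot be improved.

The constant $C_1$ produced by the proof of Theorem 1 is large. For mild imbalance, a direct calculation gives a usable condition, which reduces to $m\ge4$ at $\kappa=1$.

**Theorem 4.** *Suppose that $s=1$, the variance is known, $\kappa<3/2$, and*

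$$m\ge\frac4{(2-\kappa)(3-2\kappa)}.$$

*Then $R(\hat\eta_H(\hat d))<\sigma^2$ for every $\beta$.*

**Proof.** Take $\Sigma=\operatorname{diag}(\lambda_i)$ with extreme entries $1$ and $\kappa$. Put

$$t=1/w,\qquad c_i=(\lambda_i+t)^{-1},\qquad b_i=\lambda_ic_i,\qquad\varrho=\frac{\kappa+t}{1+t}\in[1,\kappa].$$

Then $\partial_tg_1=2(u_1-u_2)$, where $u_1=\sum z_i^2b_i^2c_i$ and $u_2=\sum b_ic_i$. For $z\ne0$, let $\bar c$ be the average of the $c_i$ with weights $z_i^2b_i^2c_i$. Since $\max_ic_i\le\varrho\bar c$,

$$\partial_t\log(u_1/u_2)\le-(3-2\varrho)\bar c<0.$$

So $\hat t=0$ if $u_1\le u_2$ at $t=0$. Otherwise $\hat t$ is the unique root of $u_1=u_2$. The function $\hat t$ is locally Lipschitz, and implicit differentiation gives, almost everywhere,

$$0\le\operatorname{tr}\hat B-\operatorname{div}(\hat Bz)\le\frac{2\max_ib_i}{3-2\varrho}.$$

At $\hat t$, the inequality $u_1\le u_2$ implies $|\hat Bz|^2\le\varrho\operatorname{tr}\hat B$. Also $\operatorname{tr}\hat B\ge m(\varrho/\kappa)\max_ib_i$. Consequently

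$$2\operatorname{div}(\hat Bz)-|\hat Bz|^2\ge\Big[\frac{m\varrho(2-\varrho)}\kappa-\frac4{3-2\varrho}\Big]\max_ib_i\ge0,$$

because $\varrho(2-\varrho)(3-2\varrho)$ decreases on $[1,3/2]$. Near $z=0$ we have $\hat B=I$, and the left side is strictly positive. Stein's identity and (2.4) complete the proof. □

For instance, take a one-way layout with known variance and four or five observations per cell. Adaptive shrinkage toward a common mean dominates the cell averages whenever there are at least twelve cells.

**Remarks.** Any single nonzero positive semidefinite penalty matrix $W$ becomes a projection after a change of coordinates. Theorems 1 and 4 therefore cover it. In that case $m=\operatorname{rank}W$, and $\kappa$ is the ratio of the extreme nonzero eigenvalues of $(X'X)^{-1}W$.

The lower bounds describe the worst design with given $\kappa$, $m$ and $s$. A particular design may allow domination with much smaller blocks. For $s\ge2$, the joint order of $m^*(\kappa,s)$ between the two bounds of the Corollary remains open. So does the question of whether $m^*(\kappa,s)$ stays bounded in $s$ when $\kappa$ is close to one.
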